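\documentclass{article}

\usepackage[margin=1.18in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\iso}{\mathrm{iso}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rJ}{r_{\mathrm{J}}}
\newcommand{\Ucl}{\mathcal{U}}
\newcommand{\EK}{\mathbf{K}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sn}{sn}

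\title{Optimal Decay Rates for Axial Deformations of the Sphere:\\
Harmonic Coupling and Jones Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the harmonic coupling caused by an axial
deformation of the sphere can decay. J\"ager and Stallbauer obtained the
geometric rate \(r_\beta=\sqrt{|1-\beta|/(1+\beta)}\) for a deformation
\(T_\beta\) that fixes the equator and stretches the meridians there by the
factor \(\beta\). We consider all axial deformations with the same stretch
\(\beta\neq1\) at a preserved equator, and we ask for geometric decay in the
input degree and in the output degree, each with the other held fixed. The
infimum of the possible rates is given by an explicit formula in elliptic
integrals. It always exceeds \(r_\beta/2\), and the factor \(1/2\) is sharp as
\(\beta\to1\). Arbitrarily small perturbations of \(T_\beta\) reach the rate
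\(r_{\sqrt\beta}\) and no better one. We also find the full trade-off between
the two degrees, and the optimal decay along the columns of the Jones blocks in
the worst case over a Sobolev class of isotropic kernels. These results follow
from a factorization into univalent functions on Bernstein ellipses. In the
output degree alone, a nontrivial deformation that preserves longitude has at
best factorial decay, whereas a twist in longitude can make the coupling finite.
\end{abstract}

%% ============================================================
\section{Introduction}

Axially symmetric kernels are a common model for global data whose dependence
changes with latitude. In the spherical-harmonic basis, such a kernel is
described by one infinite matrix for each order \cite{Jones}. One source of
these kernels is the deformation method of Sampson and Guttorp
\cite{SampsonGuttorp}, whose spherical version is studied in
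\cite{Porcu,Durastanti}. A deformation spreads each harmonic over many degrees,
and the speed at which this coupling decays determines how quickly the
resulting series converge.

J\"ager and Stallbauer \cite{JS} analyze the map
\[
 T_\beta(s)=\frac{(s_1,s_2,\beta s_3)}{\|(s_1,s_2,\beta s_3)\|},
 \qquad \beta>0.
\]
Their representation of the deformed kernel involves two series. The first
expands a deformed harmonic of input degree \(\ell\) over the output degrees
\(n\). The second sums over \(\ell\) and gives the entries of the Jones blocks.
For the first series, they prove geometric decay at the rate
\begin{equation}
\label{eq:rbeta}
 r_\beta=\sqrt{\frac{|1-\beta|}{1+\beta}};
\end{equation}
see \cite[Theorem~4.6]{JS}. They point out that this does not control a whole
Jones block, and they ask for deformations with more parameters and an explicit
harmonic representation.

Here, we ask how much any other axial deformation can improve on
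\eqref{eq:rbeta}. We know of no earlier lower bound that applies to a class of
deformations. Since the identity has no coupling, the strength of the
deformation has to be fixed, and we do so in two ways. We either admit only
arbitrarily small perturbations of \(T_\beta\), or we admit every axial
deformation that preserves the equator and has meridional stretch \(\beta\)
there. Table~\ref{tab:rates} shows the exact answers. Its last column uses the
functions
\begin{equation}
\label{eq:theta}
 \vartheta_\pm(r)=\Bigl(\sum_{j\in\Z}(\pm1)^j\,r^{2j^2}\Bigr)^2,
 \qquad 0\le r<1.
\end{equation}
The function \(\vartheta_+\) increases from \(1\) to \(\infty\), and
\(\vartheta_-\) decreases from \(1\) to \(0\). The rate \(r_\beta^*\) solves
\(\vartheta_+(r)/\vartheta_-(r)=\max\{\beta,\beta^{-1}\}\). The rate
\(r_\beta^\dagger\) solves \(\vartheta_+(r)=\beta\) if \(\beta>1\) and
\(\vartheta_-(r)=\beta\) if \(\beta<1\).

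\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \(T_\beta\) & perturbations of \(T_\beta\) & stretch \(\beta\)\\
\midrule
coupling, both degrees
 & \(r_\beta\) \ (0.655) & \(r_{\sqrt\beta}\) \ (0.474) & \(r_\beta^*\) \ (0.336)\\
columns of Jones blocks
 & \(r_{\beta^2}\) \ (0.851) & \(r_\beta\) \ (0.655) & \(r_\beta^\dagger\) \ (0.533)\\
\bottomrule
\end{tabular}
\caption{Infima of the asymptotic geometric rates for \(\beta\ne1\), with the
values for \(\beta=2.5\) in parentheses. The second row is the worst case over a
Sobolev class of isotropic kernels; see Definition~\ref{def:rates}.}
\label{tab:rates}
\end{table}

Geometric decay in the two degrees implies that the height profile of the
deformation and its inverse extend holomorphically to two ellipses. It gives no
bound on the size of these extensions. Our main observation is that the profile
must nevertheless have the form \(u_2^{-1}\circ u_1\), where \(u_1\) and \(u_2\)
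are univalent on the two ellipses. Conversely, every profile of this form is a
limit of profiles with the given rates. Classical distortion theorems therefore
give sharp bounds.

The proof glues two domains and uniformizes the result, which is the standard
device of conformal welding \cite{Hamilton}. Extremal problems for a function
together with its inverse were studied by Lewin \cite{Lewin} and Netanyahu
\cite{Netanyahu}, who assume both to be univalent. In numerical analysis,
conformal maps of Bernstein ellipses onto slit planes and strips have been used
to accelerate collocation and quadrature \cite{TeeTrefethen,HaleTrefethen}. Our
extremal factors are slit maps of this kind.

Section~\ref{sec:prelim} defines the rates and relates them to analytic
continuation. Section~\ref{sec:factor} proves the factorization and its
converse, and Section~\ref{sec:sharp} derives the optimal rates. In
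Section~\ref{sec:output}, we drop the requirement on the input degree. The
limit is then factorial decay for deformations that preserve longitude, and
finite coupling for general ones. Two technical proofs are given in the
appendices.

%% ============================================================
\section{Preliminaries}
\label{sec:prelim}

We keep the harmonic conventions of \cite{JS}. Thus \(Y_{\ell m}\) are the
orthonormal complex spherical harmonics, \(P_\ell\) is the Legendre polynomial,
and
\(\omega(\theta,\lambda)=(\sin\theta\cos\lambda,\sin\theta\sin\lambda,\cos\theta)\).
We write \(I=[-1,1]\) and \(L_\beta=\max\{\beta,\beta^{-1}\}\).

\subsection{Axial deformations and their rates}

\begin{definition}[Axial deformations]
An axial deformation is a homeomorphism \(T\) of \(\Sph^2\) that fixes both
poles and commutes with the rotations about \(e_3\). The third coordinate of
\(T(s)\) is then \(p(s_3)\) for an increasing homeomorphism \(p\) of \(I\),
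which we call the profile. We say that \(T\) has stretch \(\beta>0\) if
\(p(0)=0\) and \(p'(0)=\beta\).
\end{definition}

An axial deformation preserves longitude if it has the form
\[
 G_g\bigl(\omega(\theta,\lambda)\bigr)=\omega\bigl(g(\theta),\lambda\bigr).
\]
We extend the angle function \(g\) to an odd homeomorphism of \(\R\) with
\(g(\theta+2\pi)=g(\theta)+2\pi\). The map \(T_\beta\) is of this type. Its
profile and angle function satisfy
\begin{equation}
\label{eq:moebius}
 p_\beta(z)=\frac{\beta z}{\sqrt{1+(\beta^2-1)z^2}},
 \qquad
 e^{2ig_\beta(\theta)}=M\bigl(e^{2i\theta}\bigr),
 \qquad
 M(v)=\frac{v+a}{1+av},
\end{equation}
where \(a=(\beta-1)/(\beta+1)\), so that \(|a|=r_\beta^2\). The second identity
holds because \(g_\beta(\theta)\) is an argument of
\(\beta\cos\theta+i\sin\theta\). Note that
\(T_\beta\circ T_{\beta'}=T_{\beta\beta'}\) and \(r_{1/\beta}=r_\beta\).

For an axial deformation \(T\), the connection coefficients are
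\[
 B_n^{(\ell,m)}=\langle Y_{\ell m}\circ T,Y_{nm}\rangle_{L^2(\Sph^2)},
 \qquad\text{so that}\qquad
 Y_{\ell m}\circ T=\sum_{n\ge|m|}B_n^{(\ell,m)}Y_{nm}.
\]
The addition theorem gives \(|B_n^{(\ell,m)}|\le\sqrt{2\ell+1}\). Let
\(K_{\iso}(s,t)=\sum_{\ell,m}\kappa_\ell Y_{\ell m}(s)\overline{Y_{\ell m}(t)}\),
with \(\kappa_\ell\ge0\) and \(\sum(2\ell+1)\kappa_\ell<\infty\). Termwise
integration, as in \cite[Theorem~4.4]{JS}, shows that the \(m\)-th Jones block
of \(K_{\iso}(T(s),T(t))\) has the entries
\begin{equation}
\label{eq:jones}
 a_{nn'}^{(m)}
 =\sum_{\ell\ge|m|}\kappa_\ell B_n^{(\ell,m)}\overline{B_{n'}^{(\ell,m)}}.
\end{equation}

Fix \(\tau>1\) and \(0<c_-<c_+\), and set \(w_\ell=(1+\ell(\ell+1))^{-\tau}\).
Let \(\mathcal K\) be the class of isotropic kernels with
\(c_-w_\ell\le\kappa_\ell\le c_+w_\ell\) for all \(\ell\). This is the Sobolev
class used in \cite{JS}. None of our results depends on the choice of \(\tau\)
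and \(c_\pm\).

\begin{definition}[Rates]
\label{def:rates}
The output rate, the input rate, and the Jones rate of \(T\) are
\begin{gather*}
 \rout(T)=\sup_{\ell,m}\ \limsup_{n\to\infty}\bigl|B_n^{(\ell,m)}\bigr|^{1/n},
 \qquad
 \rin(T)=\sup_{n,m}\ \limsup_{\ell\to\infty}\bigl|B_n^{(\ell,m)}\bigr|^{1/\ell},
 \\
 \rJ(T)=\sup_{K_{\iso}\in\mathcal K}\ \sup_{n',m}\
 \limsup_{n\to\infty}\bigl|a_{nn'}^{(m)}\bigr|^{1/n}.
\end{gather*}
\end{definition}

In this notation, \cite[Theorem~4.6]{JS} says that
\(\rout(T_\beta)\le r_\beta\). The input rate governs the series
\eqref{eq:jones}. For every kernel in \(\mathcal K\), the supremum over all
entries of the convergence rate of this series is exactly \(\rin(T)^2\),
because \(\kappa_\ell^{1/\ell}\to1\) and the terms are nonnegative when
\(n=n'\).

\subsection{Geometric decay and analytic continuation}

For \(0\le r<1\), let
\[
 S(r)=\{\theta\in\Cbb:|\im\theta|<\log(1/r)\},
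 \qquad
 E(r)=\{\cos\theta:\theta\in S(r)\}.
\]
Thus \(E(r)\) is an open Bernstein ellipse, and \(S(0)=E(0)=\Cbb\). Throughout,
``extends'' means ``extends holomorphically''. A \(2\pi\)-periodic holomorphic
function on \(S(r)\) has the form \(H(\cos\theta)\) if it is even and
\(\sin\theta\,H(\cos\theta)\) if it is odd, with \(H\) holomorphic on \(E(r)\).

Put \(\varrho(\cos\theta)=e^{|\im\theta|}\), so that
\(E(r)=\{z:r\varrho(z)<1\}\). A trigonometric polynomial of degree \(n\) that is
bounded by \(1\) on \(\R\) is bounded by \(e^{n|\im\theta|}\) on \(\Cbb\). This
and \cite[Theorem~8.21.1]{Szego} give
\begin{equation}
\label{eq:legendre}
 |P_n(z)|\le\varrho(z)^n\quad(z\in\Cbb),
 \qquad
 \lim_{n\to\infty}|P_n(z)|^{1/n}=\varrho(z)\quad(z\notin I).
\end{equation}
Let \(\zeta_m(s)=(s_1\pm is_2)^{|m|}\), where the sign is that of \(m\).

\begin{lemma}
\label{lem:decay}
Let \(0\le r<1\), and let \(f\) be a continuous function on \(\Sph^2\) of the
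form \(\varphi(\theta)e^{im\lambda}\). Then
\(\limsup_n|\langle f,Y_{nm}\rangle|^{1/n}\le r\) if and only if
\(f(s)=\zeta_m(s)H(s_3)\) with \(H\) holomorphic on \(E(r)\).
\end{lemma}

\begin{proof}
The harmonic \(Y_{nm}\) is the product of \(\zeta_m\), the \(|m|\)-th derivative
of \(P_n\) at \(s_3\), and a constant of modulus at most \(\sqrt{2n+1}\). If the
coefficients decay as stated, then \eqref{eq:legendre} and Cauchy's estimates
show that the resulting series for \(H\) converges locally uniformly on
\(E(r)\).

Conversely, Bernstein's theorem \cite[Theorem~8.2]{Trefethen} gives polynomials
\(H_j\) of degree at most \(j\) with
\(\limsup_j\|H-H_j\|_{C(I)}^{1/j}\le r\). The function
\(\zeta_mH_{n-|m|-1}(s_3)\) is a polynomial of degree less than \(n\), so it is
orthogonal to \(Y_{nm}\). Subtracting it from \(f\) gives the estimate.
\end{proof}

\begin{lemma}
\label{lem:rates}
Let \(T\) be an axial deformation with profile \(p\), and let \(0\le r<1\).
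\begin{enumerate}
\item If \(\limsup_n|B_n^{(1,0)}|^{1/n}\le r\), then \(p\) extends to \(E(r)\).
If \(\limsup_\ell|B_0^{(\ell,0)}|^{1/\ell}\le r\), then \(p^{-1}\) extends to
\(E(r)\).
\item Let \(T=G_g\). If \(g\) extends to \(S(r)\), then \(\rout(T)\le r\). If
\(g^{-1}\) extends to \(S(r)\), then \(\rin(T)\le r\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function \(Y_{10}\circ T\) is a multiple of \(p(s_3)\), so the first
claim follows from Lemma~\ref{lem:decay}. Next,
\[
 B_0^{(\ell,0)}
 =\frac{\sqrt{2\ell+1}}{2}\int_IP_\ell(p(x))\dd x
 =\frac{\sqrt{2\ell+1}}{2}\int_IP_\ell(y)\dd p^{-1}(y).
\]
By \eqref{eq:legendre}, \(J=\sum_\ell\sqrt{2\ell+1}\,B_0^{(\ell,0)}P_\ell\) is
holomorphic on \(E(r)\). The measures \(J(y)\dd y\) and \(\dd p^{-1}(y)\) have
the same Legendre moments and hence coincide. A primitive of \(J\) therefore
extends \(p^{-1}\).

(ii) If \(g\) extends to \(S(r)\), then \(\cos g(\theta)=p(\cos\theta)\) and
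\(\sin g(\theta)=\sin\theta\,Q(\cos\theta)\), with \(p\) and \(Q\) holomorphic
on \(E(r)\). For any function \(H\) on \(I\),
\begin{equation}
\label{eq:composition}
 \bigl(\zeta_mH(s_3)\bigr)\circ G_g=\zeta_m\,Q(s_3)^{|m|}H\bigl(p(s_3)\bigr).
\end{equation}
For a spherical harmonic, \(H\) is a polynomial, and Lemma~\ref{lem:decay} gives
\(\rout(T)\le r\). If \(g^{-1}\) extends to \(S(r)\), we change variables in the
surface measure \(\dd s_3\dd\lambda\) and obtain
\[
 B_n^{(\ell,m)}
 =\bigl\langle Y_{\ell m},\,(p^{-1})'(s_3)\;Y_{nm}\circ G_{g^{-1}}\bigr\rangle.
\]
The same argument now applies to the second factor.
\end{proof}

Let \(\beta\ne1\). By \eqref{eq:moebius}, \(g_\beta\) extends to \(S(r_\beta)\),
and \(p_\beta\) is unbounded near a boundary point of \(E(r_\beta)\). The same
holds with \(1/\beta\) in place of \(\beta\). Lemma~\ref{lem:rates} thus gives
\begin{equation}
\label{eq:Tbeta-rates}
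 \rout(T_\beta)=\rin(T_\beta)=r_\beta.
\end{equation}

%% ============================================================
\section{Factorization of profiles}
\label{sec:factor}

In this section, we describe the closure of the set of profiles with given
rates. For \(0\le r<1\), let \(\Ucl(r)\) be the set of univalent, that is,
holomorphic and injective, functions \(u:E(r)\to\Cbb\) that are real on \(I\)
and satisfy \(u(\pm1)=\pm1\). Each of them maps \(I\) onto itself with
\(u'>0\). The set \(\Ucl(0)\) contains only the identity. For \(r>0\), Koebe's
growth theorem \cite[Ch.~2]{Duren} and Hurwitz's theorem show that \(\Ucl(r)\)
is compact under locally uniform convergence.

\subsection{Univalent factors}

We first show that decay in both degrees forces a factorization.

\begin{proposition}
\label{prop:factor}
Let \(r_1,r_2\in[0,1)\), and let \(T\) be an axial deformation with profile
\(p\) such that \(\rout(T)\le r_1\) and \(\rin(T)\le r_2\). Then there are
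\(u_1\in\Ucl(r_1)\) and \(u_2\in\Ucl(r_2)\) with
\begin{equation}
\label{eq:factor}
 u_1=u_2\circ p\qquad\text{on }I.
\end{equation}
\end{proposition}

\begin{proof}
Write \(E_i=E(r_i)\). By Lemma~\ref{lem:rates}, \(p\) extends to \(E_1\), and
\(p^{-1}\) extends to a function \(\widetilde p\) on \(E_2\). Let \(\Omega_1\)
and \(\Omega_2\) be the connected components containing \(I\) of the open sets
\[
 O_1=\{z\in E_1:p(z)\in E_2\},
 \qquad
 O_2=\{y\in E_2:\widetilde p(y)\in E_1\}.
\]
The identity theorem gives \(\widetilde p(p(z))=z\) on \(\Omega_1\). Hence
\(p(\Omega_1)\) is a connected subset of \(O_2\) containing \(I\), and so
\(p(\Omega_1)\subset\Omega_2\). By symmetry, \(p:\Omega_1\to\Omega_2\) is
biholomorphic with inverse \(\widetilde p\).

Let \(X\) be the disjoint union of \(E_1\) and \(E_2\), with each
\(z\in\Omega_1\) identified with \(p(z)\in\Omega_2\). We check that \(X\) is
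Hausdorff. If \(z\in E_1\) and \(y\in E_2\) have no disjoint neighbourhoods in
\(X\), there are \(z_j\in\Omega_1\) with \(z_j\to z\) and \(p(z_j)\to y\). Since
\(p\) is continuous on all of \(E_1\), we get \(p(z)=y\), and thus \(z\in O_1\).
The component \(\Omega_1\) is relatively closed in \(O_1\). Therefore
\(z\in\Omega_1\), and \(z\) and \(y\) are the same point of \(X\).

It follows that \(X\) is a Riemann surface. It is the union of two simply
connected open sets with connected intersection, so it is simply connected. It
is not compact, because the function equal to \(z\) on \(E_1\) and to
\(\widetilde p\) on \(E_2\) is holomorphic and nonconstant. By the
uniformization theorem \cite[\S27]{Forster}, there is a biholomorphic map \(U\)
from \(X\) onto the unit disc or the plane.

Normalize \(U(0)=0\) and \(U'(0)>0\) in the chart \(E_1\). Complex conjugation
preserves \(\Omega_1\) and \(\Omega_2\) and commutes with \(p\), so it induces
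an antiholomorphic involution \(\sigma\) of \(X\). The biholomorphic map
\(\overline{U\circ\sigma}\) has the same image as \(U\), and the same value and
derivative at \(0\). Hence it equals \(U\). The restrictions
\(u_i=U|_{E_i}\) are therefore univalent and real on \(I\), and they satisfy
\eqref{eq:factor}. In particular, \(u_1(\pm1)=u_2(\pm1)\). Composing both with
one real affine map makes these values equal to \(\pm1\).
\end{proof}

\subsection{Columns of the Jones blocks}

For the Jones rate, a single univalent factor suffices.

\begin{proposition}
\label{prop:jones}
Let \(T\) be an axial deformation with profile \(p\), and let \(0\le r<1\).
\begin{enumerate}
\item If \(\rJ(T)\le r\), then there is \(r'\in[0,1)\) such that \(p\) extends
to \(E(r)\), \(p^{-1}\) extends to \(E(r')\), and \(p(E(r))\subset E(r')\). In
particular, \(p\in\Ucl(r)\).
\item Let \(T=G_g\) and \(0\le r'<1\). If \(g\) extends to \(S(r)\), \(g^{-1}\)
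extends to \(S(r')\), and \(g(S(r))\subset S(r')\), then \(\rJ(T)\le r\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Abbreviate the real numbers \(B_n^{(\ell,0)}\) by \(B_n^\ell\). Fix \(n'\)
and \(t\in(r,1)\). Since \(\sum(2\ell+1)w_\ell<\infty\), the maps
\[
 c\longmapsto t^{-n}\sum_\ell c_\ell w_\ell B_n^\ell B_{n'}^\ell,
 \qquad n\ge0,
\]
are bounded linear functionals on the Banach space of bounded real sequences.
By assumption, they are pointwise bounded on the ball
\(\{c:c_-\le c_\ell\le c_+\}\), and hence on the whole space. The uniform
boundedness principle gives
\begin{equation}
\label{eq:ubp}
 w_\ell\,|B_n^\ell|\,|B_{n'}^\ell|\le C_{n',t}\,t^n
 \qquad\text{for all }\ell,n\ge0.
\end{equation}
Take \(\ell=1\) and some \(n'\) with \(B_{n'}^1\ne0\). As \(t>r\) is arbitrary,
Lemma~\ref{lem:rates} shows that \(p\) extends to \(E(r)\). By
Lemma~\ref{lem:decay} and its proof,
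\[
 \sqrt{2\ell+1}\,P_\ell(p(z))=\sum_n\sqrt{2n+1}\,B_n^\ell P_n(z),
 \qquad z\in E(r).
\]
Given \(z\in E(r)\), choose \(t\in(r,1)\) with \(t\varrho(z)<1\). Then
\eqref{eq:legendre} and \eqref{eq:ubp} with \(n'=0\) imply
\[
 \sup_\ell\ w_\ell\,|B_0^\ell|\,\bigl|P_\ell(p(z))\bigr|<\infty.
\]
Put \(r'=\limsup_\ell|B_0^\ell|^{1/\ell}\). Taking \(\ell\)-th roots gives
\(r'\varrho(p(z))\le1\) whenever \(p(z)\notin I\). Since \(p(E(r))\) is open, it
follows that \(r'<1\) and \(p(E(r))\subset E(r')\). By Lemma~\ref{lem:rates},
\(p^{-1}\) extends to \(E(r')\). By the identity theorem, this extension is a
left inverse of \(p\) on \(E(r)\). Thus \(p\) is univalent.

(ii) Fix \(K_{\iso}\), \(m\), and \(n'\), and put
\(f=\sum_\ell\kappa_\ell\overline{B_{n'}^{(\ell,m)}}\,Y_{\ell m}\). Then
\(a_{nn'}^{(m)}=\langle f\circ T,Y_{nm}\rangle\) by \eqref{eq:jones}.
Lemma~\ref{lem:rates} gives \(\rin(T)\le r'\), so \(f=\zeta_mH(s_3)\) with \(H\)
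holomorphic on \(E(r')\). Since \(p(E(r))\subset E(r')\), the function
\(Q^{|m|}\,H\circ p\) in \eqref{eq:composition} is holomorphic on \(E(r)\).
Lemma~\ref{lem:decay} completes the proof.
\end{proof}

In particular, if \(T\) moves some circle of latitude, then \(\rJ(T)>0\). Its
Jones blocks therefore cannot be banded for all kernels in \(\mathcal K\).

\subsection{Deformations with prescribed factors}

A profile of the form \eqref{eq:factor} need not itself have the rates \(r_1\)
and \(r_2\), because \(u_2^{-1}\) may not be defined on all of
\(u_1(E(r_1))\). We remove this obstacle by replacing the inverse factors with
entire functions.

Let \(\mathcal H(r)\) be the set of functions
\(h(\theta)=\theta+\sin\theta\,F(\cos\theta)\), with \(F\) a real polynomial,
such that \(h'>0\) on \(\R\) and \(h^{-1}\) extends to \(S(r)\). This set always
contains the identity. Let \(h_1\in\mathcal H(r_1)\) and
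\(h_2\in\mathcal H(r_2)\). Since both are entire, \(h_2\circ h_1^{-1}\) extends
to \(S(r_1)\), and its inverse \(h_1\circ h_2^{-1}\) extends to \(S(r_2)\).
Lemma~\ref{lem:rates} and Proposition~\ref{prop:jones}(ii) with \(r'=0\) give
\begin{equation}
\label{eq:construction}
 \rout\bigl(G_{h_2}\circ G_{h_1}^{-1}\bigr)\le r_1,
 \qquad
 \rin\bigl(G_{h_2}\circ G_{h_1}^{-1}\bigr)\le r_2,
 \qquad
 \rJ\bigl(G_{h_1}^{-1}\bigr)\le r_1.
\end{equation}
These maps and their inverses have the form
\((Q(s_3)s_1,Q(s_3)s_2,p(s_3))\) with \(p\) and \(Q\) analytic on \(I\). They
are therefore real-analytic diffeomorphisms.

\begin{lemma}
\label{lem:runge}
Let \(0\le r'<r<1\) and \(u\in\Ucl(r')\), and let \(\gamma\) be the angle
function with \(\cos\gamma(\theta)=u(\cos\theta)\). There are
\(h_j\in\mathcal H(r)\) such that \(h_j^{-1}\to\gamma\) uniformly on \(\R\),
together with all derivatives. If \(u\) is odd, we can arrange that each
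\(G_{h_j}^{-1}\) has an odd profile and stretch exactly \(u'(0)\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:runge}.
\end{proof}

\begin{theorem}[Profiles with given rates]
\label{thm:closure}
Let \(p\) be an increasing homeomorphism of \(I\), and let
\(r,r_1,r_2\in[0,1)\).
\begin{enumerate}
\item The function \(p\) is a uniform limit of profiles of axial deformations
with \(\rout\le r_1\) and \(\rin\le r_2\) if and only if \(u_1=u_2\circ p\) on
\(I\) for some \(u_1\in\Ucl(r_1)\) and \(u_2\in\Ucl(r_2)\).
\item It is a uniform limit of profiles of axial deformations with
\(\rJ\le r\) if and only if it extends to an element of \(\Ucl(r)\).
\end{enumerate}
In both cases, the approximating deformations can be chosen as real-analytic
diffeomorphisms that preserve longitude and whose angle functions converge with
all derivatives.
\end{theorem}

\begin{proof}
Necessity follows from Propositions~\ref{prop:factor} and~\ref{prop:jones}(i)
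and the compactness of the classes \(\Ucl(r)\).

For sufficiency, we claim that the angle function \(\gamma\) of any
\(u\in\Ucl(r)\) is a limit, with all derivatives, of functions \(h^{-1}\) with
\(h\in\mathcal H(r)\). This is trivial for \(r=0\). For \(r>0\) and \(0<t<1\),
the function
\[
 u_t(z)=\frac{2u(tz)-u(t)-u(-t)}{u(t)-u(-t)}
\]
belongs to \(\Ucl(r')\) for some \(r'<r\). As \(t\to1\), it converges to \(u\)
locally uniformly on \(E(r)\), and by \eqref{eq:gamma} its angle function
converges to \(\gamma\) with all derivatives. Lemma~\ref{lem:runge} and a
diagonal argument prove the claim.

Now apply the claim to \(u_1\) and \(u_2\) in case (i), and to \(p\) in case
(ii). Composition and inversion of circle diffeomorphisms are continuous in the
\(C^\infty\) topology, so the deformations in \eqref{eq:construction} have the
required limits.
\end{proof}

%% ============================================================
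\section{Optimal rates}
\label{sec:sharp}

We now use the factorization to compute the remaining entries of
Table~\ref{tab:rates}.

\subsection{Deformations with a given stretch}

The range of stretches that one univalent factor can contribute follows from
classical theorems of Goluzin and Robertson.

\begin{lemma}
\label{lem:distortion}
For \(0\le r<1\) and \(u\in\Ucl(r)\),
\[
 \vartheta_-(r)\le D(u):=\frac{u'(0)}{1-u(0)^2}\le\vartheta_+(r).
\]
Every value in this interval is attained by an odd \(u\in\Ucl(r)\).
\end{lemma}

\begin{proof}
See Appendix~\ref{app:distortion}.
\end{proof}

\begin{theorem}[Sharp trade-off]
\label{thm:tradeoff}
Let \(\beta>0\) and \(r,r_1,r_2\in[0,1)\).
\begin{enumerate}
\item If an axial deformation with stretch \(\beta\) satisfies
\(\rout\le r_1\) and \(\rin\le r_2\), then
\begin{equation}
\label{eq:tradeoff}
 \frac{\vartheta_-(r_1)}{\vartheta_+(r_2)}
 \le\beta\le
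 \frac{\vartheta_+(r_1)}{\vartheta_-(r_2)}.
\end{equation}
\item If an axial deformation with stretch \(\beta\) satisfies \(\rJ\le r\),
then
\begin{equation}
\label{eq:jones-sharp}
 \vartheta_-(r)\le\beta\le\vartheta_+(r).
\end{equation}
\end{enumerate}
Conversely, if both inequalities in \eqref{eq:tradeoff}, respectively
\eqref{eq:jones-sharp}, are strict, then such a deformation exists. It can be
chosen as a real-analytic diffeomorphism that preserves longitude and is
symmetric about the equator.
\end{theorem}

\begin{proof}
In case (i), take \(u_1\) and \(u_2\) from Proposition~\ref{prop:factor}. Since
\(p(0)=0\), we have \(u_1(0)=u_2(0)\) and \(u_1'(0)=\beta u_2'(0)\). Hence
\(\beta=D(u_1)/D(u_2)\). In case (ii), Proposition~\ref{prop:jones} gives
\(p\in\Ucl(r)\), and \(\beta=D(p)\). Both bounds now follow from
Lemma~\ref{lem:distortion}.

Suppose that the inequalities in \eqref{eq:tradeoff} are strict. They remain
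valid if each positive \(r_i\) is replaced by a slightly smaller \(r_i'\). Put
\(r_i'=0\) if \(r_i=0\). We can then write \(\beta=d_1/d_2\) with
\(\vartheta_-(r_i')\le d_i\le\vartheta_+(r_i')\).
Lemmas~\ref{lem:distortion} and~\ref{lem:runge} give
\(h_i\in\mathcal H(r_i)\) such that \(G_{h_i}^{-1}\) has an odd profile and
stretch \(d_i\). If \(r_i=0\), then \(d_i=1\) and we take the identity. The map
\(G_{h_2}\circ G_{h_1}^{-1}\) has stretch \(\beta\), and its rates are bounded
by \eqref{eq:construction}. The same construction with \(r_1=r\) and \(r_2=0\)
proves the converse of (ii).
\end{proof}

Let \(\EK(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}\dd t\) be the complete elliptic
integral. For \(0<r<1\), let \(k=k(r)\in(0,1)\) be the modulus with nome
\(q=r^4\), that is,
\begin{equation}
\label{eq:nome}
 r^4=\exp\bigl(-\pi\EK(\sqrt{1-k^2})/\EK(k)\bigr).
\end{equation}
Jacobi's identities \cite[Eq.~22.2.2]{DLMF} read
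\(\frac2\pi\EK(k)=(\sum_{j\in\Z}q^{j^2})^2\) and
\(\frac2\pi k\EK(k)=(\sum_{j\in\Z}q^{(j+1/2)^2})^2\). Write the square in
\eqref{eq:theta} as a sum over \((j,j')\in\Z^2\), use
\(2j^2+2j'^2=(j+j')^2+(j-j')^2\), and split by the parity of \(j+j'\). This
gives
\begin{equation}
\label{eq:theta-elliptic}
 \vartheta_\pm(r)=\frac2\pi(1\pm k)\EK(k).
\end{equation}

\begin{corollary}[Optimal rates for a given stretch]
\label{cor:optimal}
Let \(\beta\ne1\). Over all axial deformations with stretch \(\beta\), the
infimum of \(\rJ\) is \(r_\beta^\dagger\), and the infimum of
\(\max\{\rout,\rin\}\) is
\begin{equation}
\label{eq:rstar}
 r_\beta^*
 =\exp\left(-\frac\pi4\,
 \frac{\EK\bigl((1-r_\beta^4)^{1/2}\bigr)}{\EK(r_\beta^2)}\right)
 >\frac{r_\beta}2.
\end{equation}
Moreover, \(r_\beta^*/r_\beta\to1/2\) as \(\beta\to1\). As
\(L_\beta\to\infty\),
\[
 \log\frac1{r_\beta^*}\sim\frac{\pi^2}{4\log L_\beta},
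 \qquad\text{whereas}\qquad
 \log\frac1{r_\beta}\sim\frac1{L_\beta}.
\]
\end{corollary}

\begin{proof}
Both infima follow from Theorem~\ref{thm:tradeoff} and the monotonicity of
\(\vartheta_\pm\). For \(r_1=r_2=r\), equation \eqref{eq:theta-elliptic} turns
\eqref{eq:tradeoff} into \(L_\beta\le(1+k)/(1-k)\), that is,
\(k\ge r_\beta^2\). Together with \eqref{eq:nome}, this gives the formula for
\(r_\beta^*\). The product expansions of the theta constants
\cite[\S20.4]{DLMF} give
\[
 k(r)=4r^2\prod_{j\ge1}\left(\frac{1+q^{2j}}{1+q^{2j-1}}\right)^4.
\]
The product is less than \(1\) and tends to \(1\) as \(r\to0\). This proves the
inequality and the first limit. Finally,
\(1-r_\beta^4=4L_\beta/(1+L_\beta)^2\). The last claim thus follows from
\(\EK(0)=\pi/2\) and \(\EK(k)\sim-\frac12\log(1-k^2)\) as \(k\to1\).
\end{proof}

Thus the rate of \(T_\beta\) can never be halved in both degrees at once. For
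strong deformations, however, the optimal decay exponent is of order
\(1/\log L_\beta\), while that of \(T_\beta\) is only of order \(1/L_\beta\).

\subsection{Perturbations of the normalized axial deformation}

We next keep the whole geometry of \(T_\beta\), up to an arbitrarily small
error. The deformed kernels then converge uniformly to those of \cite{JS}.

\begin{theorem}[Optimal rates near \(T_\beta\)]
\label{thm:perturb}
Let \(\beta\ne1\) and \(r,r_1,r_2\in[0,1)\).
\begin{enumerate}
\item The map \(T_\beta\) is a uniform limit of axial deformations with
\(\rout\le r_1\) and \(\rin\le r_2\) if and only if
\begin{equation}
\label{eq:perturb}
 L_\beta\le\frac{1+r_1^2}{1-r_1^2}\cdot\frac{1+r_2^2}{1-r_2^2}.
\end{equation}
For \(r_1=r_2=r\), this means \(r\ge r_{\sqrt\beta}\).
\item It is a uniform limit of axial deformations with \(\rJ\le r\) if and only
if \(r\ge r_\beta\).
\item Its own Jones rate is \(\rJ(T_\beta)=r_{\beta^2}\).
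\end{enumerate}
\end{theorem}

\begin{proof}
On \(E(r_\beta)\), the function \(p_\beta\) is odd and vanishes only at \(0\),
and its square is a M\"obius function of \(z^2\). Hence
\(p_\beta\in\Ucl(r_\beta)\). Since \(p_\beta\) extends to no larger ellipse,
(ii) follows from Theorem~\ref{thm:closure}(ii).

If \eqref{eq:perturb} holds, we can write \(\beta=\beta_1\beta_2\) with
\(L_{\beta_i}\le(1+r_i^2)/(1-r_i^2)\), that is, with \(r_{\beta_i}\le r_i\).
Theorem~\ref{thm:closure}(i) then applies with \(u_1=p_{\beta_1}\) and
\(u_2=p_{1/\beta_2}\).

For the converse, take \(M\) and \(a\) from \eqref{eq:moebius} and consider the
closed discs
\[
 \Delta(r)=\{v:|v|\le r^2\},
 \qquad
 \Delta'(r)=\{v:|M(v)|\le r^2\}.
\]
In the hyperbolic metric \(2|\mathrm dv|/(1-|v|^2)\) of the unit disc, both have
radius \(\log\frac{1+r^2}{1-r^2}\). Their centres \(0\) and \(-a\) are at
distance \(\log L_\beta\). If \eqref{eq:perturb} fails, then \(\Delta(r_1)\) and
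\(\Delta'(r_2)\) are disjoint. There is thus a loop in the closed unit disc,
based at \(v=1\), that avoids both discs and has winding number \(1\) about
\(-a\) and \(0\) about \(0\). Continue
\[
 \theta=\frac1{2i}\log v,
 \qquad
 \phi=\frac1{2i}\log M(v)
\]
analytically along this loop, starting from \(\theta=\phi=0\). They stay in
\(S(r_1)\) and \(S(r_2)\), respectively, and they end at \(\theta=0\) and
\(\phi=\pi\). Suppose that \(u_1=u_2\circ p_\beta\) with \(u_i\in\Ucl(r_i)\).
Then \(u_1(\cos\theta)=u_2(\cos\phi)\) near the start, and this identity
persists along the loop. At the end it reads \(1=-1\), a contradiction.
Theorem~\ref{thm:closure}(i) now gives (i).

For (iii), recall that \(E(r_\beta)\) is the largest ellipse to which
\(p_\beta\) or \(p_\beta^{-1}\) extends. By Proposition~\ref{prop:jones},
\(\rJ(T_\beta)\le r\) therefore holds if and only if \(r\ge r_\beta\) and
\(g_\beta(S(r))\subset S(r_\beta)\). By \eqref{eq:moebius} and symmetry in the
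real axis, the last inclusion is equivalent to
\(\Delta'(r_\beta)\subset\Delta(r)\). The disc \(\Delta'(r_\beta)\) has
hyperbolic radius \(\log L_\beta\). The condition is thus
\(2\log L_\beta\le\log\frac{1+r^2}{1-r^2}\), which means \(r\ge r_{\beta^2}\).
\end{proof}

%% ============================================================
\section{Decay in the output degree alone}
\label{sec:output}

Theorem~\ref{thm:tradeoff} allows \(\rout=0\) if the input rate is large enough.
We now determine how much faster than geometric the decay can then be. The
answer depends on whether longitude is preserved.

\subsection{Deformations that preserve longitude}

All three deformation families in the experiments of \cite{JS} preserve
longitude. In this class, the limit is factorial decay.

\begin{theorem}[Factorial lower bound]
\label{thm:factorial}
Let \(T=G_g\) be different from the identity. Fix \(\ell\ge1\), and put
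\(b_n=\max_{|m|\le\ell}|B_n^{(\ell,m)}|\) for \(n\ge\ell\). Then
\[
 \limsup_{n\to\infty}\ n\,b_n^{1/n}>0.
\]
The limit superior is finite for \(g(\theta)=\theta+c\sin\theta\) with
\(0<|c|<1\).
\end{theorem}

\begin{proof}
Suppose that \(n\,b_n^{1/n}\to0\). Then
\(\sqrt{2n+1}\,b_n\le C_\varepsilon\varepsilon^n/n!\) for every
\(\varepsilon>0\). The function \(Y_{nm}(\omega(\theta,0))\) is a trigonometric
polynomial of degree at most \(n\), bounded by \(\sqrt{2n+1}\) on \(\R\).
Summing the expansion of \(Y_{\ell m}\circ T\) shows that
\(Y_{\ell m}(\omega(g(\theta),0))\) extends to an entire function of size
\(O(\exp(\varepsilon e^{|\im\theta|}))\) for every \(\varepsilon>0\).

The polynomials \((s_3\pm is_1)^\ell\) are spherical harmonics of degree
\(\ell\). Hence \(e^{i\ell g}\) and \(e^{-i\ell g}\) have entire extensions with
the same bound. Their product is \(1\), so they have no zeros. Taking a
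logarithm shows that \(g\) is entire and that
\[
 \sup_{x\in\R}|\im g(x+iy)|=o(e^y),\qquad y\to\infty.
\]
Write \(g(\theta)=\theta+\sum_{j\ge1}\alpha_j\sin j\theta\) with real
\(\alpha_j\). The coefficient of \(\cos jx\) in \(\im g(x+iy)\) is
\(\alpha_j\sinh jy\). Thus all \(\alpha_j\) vanish, and \(T\) is the identity, a
contradiction.

Now let \(g(\theta)=\theta+c\sin\theta\). With \(\eta=\sqrt{1-z^2}\), the
functions in \eqref{eq:composition} are
\[
 p(z)=z\cos(c\eta)-\eta\sin(c\eta),
 \qquad
 Q(z)=\cos(c\eta)+z\,\frac{\sin(c\eta)}{\eta}.
\]
Both are entire of exponential type. Hence \(Y_{\ell m}\circ T=\zeta_mH(s_3)\)
with \(H\) entire of exponential type. The Taylor polynomial of \(H\) of degree
\(n-|m|-1\) has error at most \((C/n)^n\) on \(I\). As in
Lemma~\ref{lem:decay}, this bounds \(b_n\) up to a constant factor.
\end{proof}

\subsection{Finite coupling by a twist}

The bound disappears if each circle of latitude may also be rotated. We complete
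a polynomial profile to a polynomial map of the sphere. The same algebraic
completion is used in quantum signal processing \cite{GSLW}. We identify
\(\R^3\) with \(\Cbb\times\R\).

\begin{proposition}
\label{prop:finite}
Let \(p\) be a real polynomial of degree \(d\) with \(p(\pm1)=\pm1\) and
\(p'>0\) on \(\R\). There is a complex polynomial \(Q\) of degree \(d-1\) such
that
\[
 T(s)=\bigl((s_1+is_2)Q(s_3),\,p(s_3)\bigr)
\]
is an axial deformation and a real-analytic diffeomorphism, with
\(B_n^{(\ell,m)}=0\) for \(n>d\ell\). Every stretch \(\beta>0\) occurs.
\end{proposition}

\begin{proof}
The polynomial \((1-p(z)^2)/(1-z^2)\) has degree \(2d-2\) and is positive on
\(\R\). Choosing one root from each conjugate pair, we write it as \(|Q(z)|^2\)
for real \(z\). Then \(T\) maps \(\Sph^2\) to itself and has the analytic inverse
\((\xi,y)\mapsto(\xi/Q(p^{-1}(y)),p^{-1}(y))\). The function
\(Y_{\ell m}\circ T\) is a polynomial of degree at most \(d\ell\), so it is
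orthogonal to all harmonics of higher degree.

For \(\beta\le1\), take \(p(z)=\beta z+(1-\beta)z^3\). For \(\beta>1\), take
\(p\) odd with \(p'\) proportional to \(t+(1-z^2)^{2N}\), where \(t>0\). The
stretch is \((t+1)/(t+J_N)\), where \(J_N=\int_0^1(1-z^2)^{2N}\dd z\). It takes
every value in \((1,1/J_N)\), and \(J_N\to0\).
\end{proof}

For the cubic profile, one can take \(Q(z)=1+(1-\beta)e^{i\alpha}z^2\) with
\(\cos\alpha=(1+\beta)/2\). Proposition~\ref{prop:finite} gives one answer to the
question in \cite[Section~6]{JS}: the family has arbitrarily many parameters,
and each deformed harmonic is a finite sum whose coefficients are integrals of
polynomials. The series \eqref{eq:jones} remains infinite. Indeed,
\eqref{eq:tradeoff} with \(r_1=0\) shows that such a map with stretch
\(\beta\ne1\) has \(\rin\ge r_{1/\beta}^\dagger\).

%% ============================================================
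\section{Conclusion and outlook}

Geometric decay of the harmonic coupling in both degrees forces the profile of
an axial deformation to split into two univalent factors. Up to arbitrarily
small perturbations, this is the only restriction on the profile. The splitting
determines the optimal rates for a given stretch at the equator and near the
deformation of \cite{JS}.

Our rates are asymptotic, with one degree held fixed, and we do not control the
constants in front of them. For perturbations that converge to \(T_\beta\) with
a better rate, these constants cannot stay bounded, by \eqref{eq:Tbeta-rates}.
It would be useful to know the degree from which the better rate becomes
visible.

The lower bound for the Jones blocks is a worst case over the Sobolev class. We
have not determined the optimal column decay for one prescribed kernel, such as
the Mat\'ern kernel, where cancellation in \eqref{eq:jones} may occur.

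%% ============================================================
%% ============================================================
\appendix

\section{Approximation of a univalent factor}
\label{app:runge}

We prove Lemma~\ref{lem:runge} in three steps. We extend the angle function to
a strip, approximate its inverse by Runge's theorem, and invert the
approximation on a smaller strip.

\begin{proof}[Proof of Lemma~\ref{lem:runge}]
Since \(u\) is univalent and \(u(\pm1)=\pm1\), the function
\((1-u(z)^2)/(1-z^2)\) is holomorphic and has no zeros on \(E(r')\). It is
positive on \(I\), so it has a holomorphic square root \(Q\) that is positive on
\(I\). Differentiating \(\cos\gamma(\theta)=u(\cos\theta)\) gives
\begin{equation}
\label{eq:gamma}
 \gamma(\theta)=\int_0^\theta\frac{u'(\cos t)}{Q(\cos t)}\dd t.
\end{equation}
Hence \(\gamma'>0\) on \(\R\), and \(\gamma\) extends to \(S(r')\). On this
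strip,
\[
 \cos\gamma(\theta)=u(\cos\theta),
 \qquad
 \sin\gamma(\theta)=\sin\theta\,Q(\cos\theta).
\]
The function \(\theta-\gamma(\theta)\) is odd and \(2\pi\)-periodic, so it
equals \(\sin\theta\,f(\cos\theta)\) with \(f\) holomorphic on \(E(r')\). Put
\(F=(f/Q)\circ u^{-1}\). This function is holomorphic on the simply connected
domain \(u(E(r'))\), and
\begin{equation}
\label{eq:inverse}
 \theta=\gamma(\theta)+\sin\gamma(\theta)\,F\bigl(\cos\gamma(\theta)\bigr),
 \qquad\theta\in S(r').
\end{equation}

By Runge's theorem, there are polynomials \(F_j\) that converge to \(F\) locally
uniformly on \(u(E(r'))\). This domain is symmetric under conjugation and \(F\)
is real on \(I\), so we may take \(F_j\) real. Define
\(h_j(\theta)=\theta+\sin\theta\,F_j(\cos\theta)\). By \eqref{eq:inverse},
\[
 h_j(\gamma(\theta))=\theta+\varepsilon_j(\theta),
 \qquad
 \varepsilon_j(\theta)=\sin\gamma(\theta)\,(F_j-F)\bigl(u(\cos\theta)\bigr).
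\]
The periodic functions \(\varepsilon_j\) tend to zero uniformly on every closed
substrip of \(S(r')\) of finite width, and so do their derivatives.

Choose \(\delta>0\) such that
\(\Sigma=\{\theta:|\im\theta|\le\log(1/r)+\delta\}\) lies in \(S(r')\). For
large \(j\), we have \(|\varepsilon_j|\le\delta\) and
\(|\varepsilon_j'|\le1/2\) on \(\Sigma\). In particular, \(h_j'>0\) on \(\R\).
For \(\xi\in S(r)\), the map \(\theta\mapsto\xi-\varepsilon_j(\theta)\) is a
contraction of \(\Sigma\) into itself. Its fixed point \(\iota_j(\xi)\) is the
uniform limit of the iterates started at \(\xi\). It is therefore holomorphic in
\(\xi\) and real for real \(\xi\). Since \(h_j(\gamma(\iota_j(\xi)))=\xi\), the
function \(\gamma\circ\iota_j\) extends \(h_j^{-1}\) to \(S(r)\). Thus
\(h_j\in\mathcal H(r)\). Moreover, \(\gamma\circ\iota_j\to\gamma\) uniformly on
\(S(r)\), which gives convergence of all derivatives on \(\R\).

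Finally, let \(u\) be odd. Then \(Q\) is even and
\(\gamma(\theta+\pi)=\gamma(\theta)+\pi\), so \(f\) and \(F\) are odd. We may
take \(F_j\) odd. After adding a linear term that tends to zero, we may also
assume \(F_j'(0)=F'(0)\). Then \(h_j(\pi-\theta)=\pi-h_j(\theta)\), so the
profile of \(G_{h_j}^{-1}\) is odd. By \eqref{eq:inverse}, \eqref{eq:gamma}, and
\(Q(0)=1\), its stretch is
\[
 \frac1{h_j'(\pi/2)}=\frac1{1-F'(0)}=\gamma'(\pi/2)=u'(0).
 \qedhere
\]
\end{proof}

\section{Distortion of univalent functions on an ellipse}
\label{app:distortion}

The proof of Lemma~\ref{lem:distortion} uses three classical results.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let \(0<r<1\), and let \(k\) be given by \eqref{eq:nome}. Schwarz's
function
\[
 \chi(z)=\sqrt k\,\sn\Bigl(\frac{2\EK(k)}\pi\arcsin z;\,k\Bigr)
\]
maps \(E(r)\) conformally onto the unit disc \cite[Ch.~VI]{Nehari}. It is odd
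and real on \(I\), with \(\chi(1)=\sqrt k\) and
\(\chi'(0)=\frac2\pi\sqrt k\,\EK(k)\).
\item If \(V(\xi)=\xi+O(1)\) is univalent for \(|\xi|>1\), and
\(|\xi_1|=|\xi_2|=R>1\), then Goluzin's distortion theorem \cite[Ch.~4]{Duren}
gives
\[
 |V(\xi_1)-V(\xi_2)|\ge(1-R^{-2})\,|\xi_1-\xi_2|.
\]
\item A univalent function \(v(w)=w+O(w^2)\) on the unit disc with real
coefficients is typically real. By Robertson's formula \cite{Robertson}, there
is a probability measure \(\nu\) on \(I\) with
\[
 v(w)=\int_I\frac{w}{1-2tw+w^2}\dd\nu(t).
\]
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:distortion}]
The case \(r=0\) is trivial. For \(r>0\), put \(x=\sqrt k\) and
\[
 v=\frac{\chi'(0)}{u'(0)}\bigl(u\circ\chi^{-1}-u(0)\bigr).
\]
This function satisfies the hypotheses of (c), and
\(v(\pm x)=\chi'(0)(\pm1-u(0))/u'(0)\). Therefore
\[
 D(u)=\frac2\pi\EK(k)\,A,
 \qquad
 A=\frac x2\left(\frac1{v(x)}-\frac1{v(-x)}\right)>0.
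\]
Applying (b) to \(V(\xi)=1/v(1/\xi)\) at \(\xi=\pm1/x\) gives \(A\ge1-k\). By
(c) and Jensen's inequality,
\[
 \frac{x}{v(x)}\le\int_I(1-2tx+x^2)\dd\nu(t),
 \qquad
 -\frac{x}{v(-x)}\le\int_I(1+2tx+x^2)\dd\nu(t).
\]
Adding these inequalities gives \(A\le1+k\). The bounds on \(D(u)\) now follow
from \eqref{eq:theta-elliptic}.

For \(-1\le t\le1\), the function \(w/(1+tw^2)\) is univalent on the unit disc.
Hence
\[
 u=\frac{1+tk}{\sqrt k}\cdot\frac{\chi}{1+t\chi^2}
\]
is an odd element of \(\Ucl(r)\), and \(D(u)=\frac2\pi(1+tk)\EK(k)\). These
values fill the interval \([\vartheta_-(r),\vartheta_+(r)]\).
\end{proof}

\end{document}
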